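# Pipelining Sparse Recovery from Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coin-weighing algorithms identify an exactly $k$-sparse vector in $\mathbb R^n$ from $O(k\log n/\log k)$ subset sums. However, they read many bits from each answer, and a tail of small coordinates erases those bits. We show that adaptivity restores them. We give a randomized polynomial-time algorithm that makes $O(k/\epsilon+k\log n/\log 2k)$ subset queries to an arbitrary real vector and returns a $k$-sparse vector whose squared error is within a factor $1+\epsilon$ of the best possible. A matching lower bound holds whenever $n\ge 10k/\epsilon^2$. To our knowledge, the best previous bound for subset queries was $O(\epsilon^{-1}k\log(n/k))$. When $k\ge n^{\Omega(1)}$ our bound is $O(k/\epsilon)$, which also improves on the best published bound for queries with arbitrary real coefficients. Finally, we determine how the query complexity depends on the precision of the coefficients.

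## 1 Introduction

Many experiments can include or exclude a factor but cannot assign it a precise weight. A sample is added to a pooled assay or left out, a mutation is present in a sequence or absent, and a feature is shown to a model or masked. When effects are additive, such an experiment reveals the sum of an unknown vector $\mathbf x\in\mathbb R^n$ over a chosen subset. Typically a few effects are large. The rest are small individually, but together they may carry as much energy as the large ones.

This tail makes the problem harder. If $\mathbf x$ is exactly $k$-sparse, a subset sum can convey about $\log k$ bits, and $O(k\log n/\log k)$ sums suffice. With a tail, a nonadaptive measurement conveys only $O(1)$ bits about the large coordinates, and order $k\log(n/k)$ measurements are necessary. Indyk et al. (2011) bypassed this barrier using adaptivity. Their queries encode the position of a coordinate in the size of its coefficient, which a subset query cannot do.

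We therefore ask what the tail costs when queries are adaptive but must be subsets. We show that for a constant approximation factor it costs only a constant factor. More precisely, $(1+\epsilon)$-approximate recovery has query complexity

$$
\Theta\left(\frac k\epsilon+\frac{k\log n}{\log 2k}\right).
$$

The second term is the cost of coin weighing without a tail. The first is unavoidable even with real coefficients. Our contributions are as follows:

- We give a polynomial-time algorithm attaining this bound for all $n$, $k$ and $\epsilon$. It assumes nothing about the signs or magnitudes of the coordinates.
- We introduce a pipeline in which searches at different stages of progress share the same subset queries. It finds a typical heavy coordinate at an amortized cost of $O(1)$ queries.
- We complement the algorithm with lower bounds. We also extend the characterization to integer coefficients of size at most $Q\le n^{1/\log\log n}$, for which $\log 2k$ becomes $\log 2kQ$.

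### 1.1 Related Work

Reconstruction from subset sums goes back to Erdős and Rényi (1963), Lindström (1965), and Cantor and Mills (1966). Bshouty (2009) gives an efficient and optimal adaptive algorithm for sparse Boolean vectors. For real weights, Bshouty and Mazzawi (2011) show that $O(k\log n/\log k)$ sums determine the vector, and Choi (2013) gives polynomial-time adaptive algorithms. These results concern exactly sparse vectors.

A second line of work allows a tail but fixes the measurements in advance. Gilbert et al. (2010) use $O(\epsilon^{-1}k\log(n/k))$ measurements with coefficients in $\{0,\pm1\}$. Price and Woodruff (2011) show that no nonadaptive scheme does better, provided $\epsilon$ is not too small.

Closest to our setting is adaptive sparse recovery with real coefficients. Indyk et al. (2011) use $O(\epsilon^{-1}k\log\log(\epsilon n/k))$ measurements. Nakos et al. (2018) improve this to $O(k\log\log(n/k)+\epsilon^{-1}k\log\log(1/\epsilon))$. The known lower bound is $\Omega(k/\epsilon+\log\log n)$ (Arias-Castro et al., 2013; Price and Woodruff, 2013). Kamath and Price (2019) study a bounded number of rounds.

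We take two ideas from Indyk et al.: hashing into dimension $\mathrm{poly}(k/\epsilon)$, and shrinking a candidate set at a doubly exponential rate. Our digit blocks adapt the triangular Fourier construction of Bshouty (2009), and our value estimates use the weighing designs of Hotelling (1944). Superposition and successive cancellation come from multi-user information theory (Cover, 1972). Combining the first four ideas directly still costs a constant number of queries per coordinate *per stage*. Our main technical contribution is to superpose all stages without weighting them, by deferring the decoding of an answer until later queries explain part of it.

### 1.2 Preliminaries

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and logarithms are binary. The vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and vanishes elsewhere. We write $\tau_k(\mathbf x)$ for the distance from $\mathbf x$ to the nearest $k$-sparse vector.

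Fix $n\ge4$, $k\in[n]$ and $\epsilon\in(0,1]$. A learner adaptively chooses sets $S\subseteq[n]$ and observes $\sum_{i\in S}x_i$ exactly. For every fixed $\mathbf x\in\mathbb R^n$, its output must satisfy

$$
\|\mathbf x-\hat{\mathbf x}\|^2\le(1+\epsilon)\,\tau_k(\mathbf x)^2 \tag{1}
$$

with probability at least $2/3$. Running time counts arithmetic operations on reals.

**Remark 1.** A *signed query* returns $\langle\mathbf a,\mathbf x\rangle$ for some $\mathbf a\in\{0,\pm1\}^n$. It is the difference of two subset queries, so we use signed queries throughout.

The *leader* of a nonempty set $S$ is its element with the largest $|x_i|$, with ties going to the smaller index. We write $S^\circ$ for $S$ without its leader, and $\emptyset^\circ=\emptyset$. Given independent uniform signs $\sigma_i$ and a *digit map* $a:[n]\to[B]$, define

$$
Z(S)=\sum_{i\in S}\sigma_ix_i,\qquad Z_a(S,u)=Z(\{i\in S:a(i)\ge u\}).
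$$

Both are signed queries, and $Z_a(S,1)=Z(S)$. For every fixed $S$,

$$
\mathbb E\,Z(S)^4\le3\|\mathbf x_S\|^4,\qquad \|\mathbf x_{S^\circ}\|^4\le\sum_{i,i'\in S,\ i\ne i'}x_i^2x_{i'}^2. \tag{2}
$$

The second inequality holds because $\|\mathbf x_{S^\circ}\|^2\le\|\mathbf x_S\|^2-x_i^2$ for each $i\in S$.

## 2 Recovering Nearly Sparse Vectors

Algorithm 1 hashes $\mathbf x$ into a shorter vector, finds the important buckets, and then locates the leader of each. It uses the digit blocks of Section 3.1 and Algorithm 3 of Section 4. Below, $C_0$ is a sufficiently large universal constant.

> **Algorithm 1: Subset Recovery**
>
> Set $K=\lceil C_0k/\epsilon\rceil$ and $N=K^{60}$. Let $s$ be the least power of four that is at least $2k$. Set $B=\sqrt s$ and $L=\lceil\log_B(100n)\rceil$.
>
> 1. Hash the coordinates independently and uniformly into buckets $U_1,\dots,U_N$. Draw signs and define $z_h=Z(U_h)$.
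> 2. Run Algorithm 3 on $\mathbf z$. Let $T$ consist of the $k$ returned indices with the largest $|z_h|$, or all of them if there are fewer.
> 3. Give the buckets in $T$ distinct names in a digit block of length $s$, assigning names in order of nonincreasing cardinality to buckets in order of nonincreasing $|z_h|$. Set $S_h=U_h$. For $d=1,\dots,L$:
>    - draw a uniform digit map $a_d:[n]\to[B]$;
>    - query the block with functions $Z_{a_d}(S_h,\cdot)$ and decode it with values $z_h$;
>    - keep in $S_h$ only the coordinates having the decoded digit.
> 4. Let $I$ be the union of those $S_h$ that are singletons. Query its coordinates and output $\mathbf x_I$.

A signed query to $\mathbf z$ is a signed query to $\mathbf x$, so Step 1 makes no queries.

**Theorem 1.** *Algorithm 1 makes*

$$
O\left(\frac k\epsilon+\frac{k\log n}{\log 2k}\right)
$$

*subset queries and runs in time polynomial in $n$ and $1/\epsilon$. For every $\mathbf x\in\mathbb R^n$, its output is $k$-sparse and satisfies (1) with probability at least $2/3$.*

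Three features of the result deserve comment.

- The accuracy $\epsilon$ and the dimension $n$ appear in separate terms.
- The learner needs no estimate of the tail and no bound on the ratio between coordinates.
- The constants are very large, and we have not tried to reduce them.

**Example 1 (Polynomial Sparsity).** If $k\ge n^c$ for a fixed $c>0$, then $O(k/\epsilon)$ subset queries suffice. In this regime they are as powerful, up to constants, as arbitrary linear queries, provided $n\ge10k/\epsilon^2$.

**Example 2 (Regression on the Hypercube).** Let $f(\mathbf a)=\langle\mathbf a,\mathbf x\rangle$ on $\{\pm1\}^n$ with the uniform distribution. A signed query is the average of two values of $f$, and $\|\mathbf x-\hat{\mathbf x}\|^2$ is the prediction risk. Theorem 1 thus bounds the number of membership queries needed to compete with the best $k$-sparse linear predictor.

Larger coefficients speed up Step 3.

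**Corollary 1.** *Suppose queries may have integer coefficients in $[-Q,Q]$, where $1\le Q\le n^{1/\log\log n}$. Then $O(k/\epsilon+k\log n/\log 2kQ)$ queries suffice for (1).*

Both results are proved in Appendix A.

## 3 Pipelining the Search

Suppose a heavy coordinate has been confined to a set in which the tail is small. We can then determine several more bits of its location, and this makes the tail smaller still. The number of bits gained grows geometrically from one *level* to the next. We first show how to extract these bits with signed queries, and then how all levels can use the same queries.

### 3.1 Digit Blocks

Let $s=2^\nu$ and $B=2^b$ with $1\le b\le\nu/2$, and index $s$ queries by $t\in\{0,1\}^\nu$. For $\alpha\subseteq[\nu]$, let

$$
\chi_\alpha(t)=(-1)^{\sum_{r\in\alpha}t_r},\qquad \hat f(\alpha)=\frac1s\sum_tf(t)\chi_\alpha(t).
$$

A *name* is a set $\alpha$ with $|\alpha|\ge b$. There are at least $s/2$ names. Let $u_\alpha(t)\in[B]$ be one plus the integer whose binary expansion is the restriction of $t$ to the $b$ smallest elements of $\alpha$.

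Given a family $\mathcal N$ of names and functions $Y_\alpha:[B]\to\mathbb R$, the *digit block* is

$$
f(t)=\sum_{\alpha\in\mathcal N}\chi_\alpha(t)\,Y_\alpha(u_\alpha(t)). \tag{3}
$$

If $Y_\alpha=Z_a(S_\alpha,\cdot)$ for disjoint sets $S_\alpha$, then each $f(t)$ is one signed query.

The decoder receives $y=f+\xi$ and values $v_\alpha$. It visits $\mathcal N$ in order of nonincreasing cardinality and sets

$$
c_\alpha=\hat y(\alpha)-\sum_{\beta\in\mathcal N,\ \beta\supsetneq\alpha}\hat P_\beta(\alpha),\qquad
\tilde a_\alpha\in\arg\min_{a\in[B]}\left|c_\alpha-\frac{v_\alpha a}B\right|,
$$

$$
P_\alpha(t)=\chi_\alpha(t)\,v_\alpha\,\mathbb 1[\tilde a_\alpha\ge u_\alpha(t)].
$$

Its *prediction* of $f$ is $\sum_\alpha P_\alpha$.

**Lemma 1.** *Let $\mathcal N'\subseteq\mathcal N$ be closed under taking supersets within $\mathcal N$. Suppose every $\alpha\in\mathcal N'$ has a digit $a_\alpha\in[B]$ such that*

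$$
\max_u\big|Y_\alpha(u)-v_\alpha\mathbb 1[a_\alpha\ge u]\big|\le\eta,\qquad|\hat\xi(\alpha)|\le\zeta,\qquad|v_\alpha|>2B(s\eta+\zeta).
$$

*Then $\tilde a_\alpha=a_\alpha$ for all $\alpha\in\mathcal N'$.*

*Proof.* The term of (3) indexed by $\beta$ depends only on the bits in $\beta$, so it contributes to $\hat f(\alpha)$ only if $\beta\supseteq\alpha$. Fix $\alpha\in\mathcal N'$. By induction, every $\beta\supsetneq\alpha$ has been decoded correctly, so its term differs from $P_\beta$ by at most $\eta$ pointwise. The term indexed by $\alpha$ contributes $B^{-1}\sum_uY_\alpha(u)$, which is within $\eta$ of $v_\alpha a_\alpha/B$. Hence $|c_\alpha-v_\alpha a_\alpha/B|\le s\eta+\zeta<|v_\alpha|/(2B)$. ∎

### 3.2 Sharing Queries Across Levels

Fix integers $\kappa\ge1$ and $J\ge2$. In this subsection we assume that $n\le J^\kappa$ and $\|\mathbf x\|^2\le J$.

**Parameters.** Let $D=9000\kappa$. Let $B_0$ be a power of two that is sufficiently large in terms of $\kappa$, and put $B_{\ell+1}=B_\ell^{60}$. Let $M$ be the least power of two with $M\ge B_0^{150}J$. Let $H$ be the largest integer with $B_H^{27}\le M$, and put $w=M/2^H$. Note that $w\ge B_H^{26}$.

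**Jobs.** Hash the coordinates independently and uniformly into buckets $U_1,\dots,U_M$. Draw signs $\sigma_i$ and independent uniform digit maps $a_{\ell,d}:[n]\to[B_\ell]$ for $0\le\ell\le H$ and $d\in[D]$. A *level-$\ell$ cell* is a class of coordinates that share a bucket and all digits of levels below $\ell$. Job $j$ starts with $S_{j,0}=U_j$. At level $\ell$ it holds a set $S_{j,\ell}$, which is either a cell or empty.

**Schedule.** Divide the jobs into $2^{H+1}$ *cohorts* of $w/2$ jobs. Time proceeds in *ticks*. Cohort $c$ enters level $0$ at tick $c$. A cohort spends $2^{H-\ell}$ ticks at level $\ell$. It *enters* the level in the first of these and *leaves* it in the last. In any tick, at most one cohort enters and at most one leaves each level.

**Windows.** A *batch* consists of $w$ queries, indexed by positions in $[w]$. The $r$-th job of each cohort sits at position $2r$. At level $\ell$, cut $[w]$ into consecutive *value windows* of length $B_\ell^{26}$, and also into consecutive *digit windows* of length $B_\ell^8$. All lengths are powers of two, so the windows are nested. Identify a window of length $s$ with $\{0,1\}^{\log s}$, and give the $s/2$ jobs of a cohort that sit in it distinct names $\alpha_j$.

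**Signals.** A cohort at level $\ell$ defines the following functions on $[w]$, window by window.

- Its *value signal* is $\sum_j\chi_{\alpha_j}(t)Z(S_{j,\ell})$ on each value window.
- Its $d$-th *digit signal* is the block (3) on each digit window, with $B=B_\ell$ and $Y_{\alpha_j}=Z_{a_{\ell,d}}(S_{j,\ell},\cdot)$.

To *superpose* signals $f_0,\dots,f_H$ of distinct cohorts, draw fresh uniform signs $\rho_\ell(t)$ and query the batch

$$
y(t)=\sum_{\ell=0}^H\rho_\ell(t)f_\ell(t).
$$

A level with no cohort contributes zero. Distinct jobs have disjoint buckets, so each $y(t)$ is one signed query. Given predictions $\tilde f_{\ell'}$ of the higher levels, the *cleaned answers* for level $\ell$ are

$$
y_\ell(t)=\rho_\ell(t)\Big(y(t)-\sum_{\ell'>\ell}\rho_{\ell'}(t)\tilde f_{\ell'}(t)\Big). \tag{4}
$$

> **Algorithm 2: Pipelined Search**
>
> In each tick:
>
> 1. Superpose the value signals of the cohorts entering a level. Store the answers.
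> 2. For each cohort leaving a level $\ell$, clean the batch stored when it entered. Predict the higher value signals by replacing each $Z(S_{j',\ell'})$ with the *refined value* $v^+_{j',\ell'}$. Then, for each job $j$ of the cohort:
>    - let $v_{j,\ell}=\hat y_\ell(\alpha_j)$, computed on its value window;
>    - say that $j$ *passes* level $\ell$ if $S_{j,\ell}\neq\emptyset$ and $|v_{j,\ell}|\ge1/2$;
>    - if $\ell\ge1$, set $v^+_{j,\ell-1}=v_{j,\ell}$ if $j$ passes, and $v^+_{j,\ell-1}=Z(S_{j,\ell-1})$ otherwise;
>    - if $\ell=H$, also set $v^+_{j,H}=Z(S_{j,H})$.
>
>    Each exact sum over a nonempty set is obtained by a separate query.
> 3. For each $d\in[D]$, superpose the $d$-th digit signals of the leaving cohorts, including only passing jobs. For $\ell=H,\dots,0$, clean the answers using the predictions of the higher decoders, and decode each digit window with values $v_{j,\ell}$.
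> 4. For each job leaving level $\ell$, let $S_{j,\ell+1}$ consist of the elements of $S_{j,\ell}$ having the $D$ decoded digits. If the job did not pass, let $S_{j,\ell+1}=\emptyset$.
>
> Return the union of those $S_{j,H+1}$ that are singletons.

The refined values in Step 2 are available when needed. A batch stored at tick $q$ is cleaned for level $\ell$ at tick $q+2^{H-\ell}-1$. The cohort that entered a level $\ell'>\ell$ at tick $q$ obtains its refined values on leaving level $\min\{\ell'+1,H\}$. This happens by tick $q+\frac32\cdot2^{H-\ell'}-1$, which is strictly earlier.

**Theorem 2.** *Let $n\le J^\kappa$ and $\|\mathbf x\|^2\le J$. Algorithm 2 makes $O_\kappa(J)$ signed queries and returns $O_\kappa(J)$ indices. Each $i$ with $1\le x_i^2\le2$ is returned with probability at least $7/8$.*

The proof is in Appendix B. The design can be understood as follows.

- Lower levels act as noise for a higher level. The higher level has much longer windows, over which the random signs average this noise away.
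- Higher levels must be subtracted before a lower level is read. A digit signal is easy to subtract, since rounding recovers its digits exactly.
- A value signal cannot be subtracted using its own estimates, because they contain the lower-level signal we want to read. We instead wait for the same jobs to obtain sharper estimates at the next level. The stays of length $2^{H-\ell}$ allow for this wait.

## 4 Arbitrary Magnitudes

Theorem 2 handles one scale, measured relative to the norm of the whole vector. We now peel off coordinates from the largest scale downward. A run of the pipeline is efficient only when $J$ is polynomially large, and there may be too many sparsely populated scales to afford a run for each. Such scales are handled by greedy steps on a single incoherent sketch, as in matching pursuit (Tropp, 2004).

> **Algorithm 3: Peeling**
>
> The input is $\mathbf z\in\mathbb R^N$ with $N=K^{60}$. Draw a uniform matrix $\Phi\in\{\pm1\}^{K\times N}$ and query $\Phi\mathbf z$. Set $F=\emptyset$ and $\theta_0=\infty$. Write $\mathbf y=\mathbf z_{F^c}$ for the residual. A coordinate is queried whenever it joins $F$, so $\Phi\mathbf y$ is always known.
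>
> For $r=1,2,\dots$:
>
> 1. Repeat $\lceil K^{1/3}\rceil$ times: add to $F$ an index $i\notin F$ maximizing $|(\Phi^\top\Phi\mathbf y)_i|$, if any index remains.
> 2. Using $O(\log K)$ fresh queries, compute $E_r$ such that $\|\mathbf y\|^2\le E_r\le2\|\mathbf y\|^2$ with probability at least $1-K^{-2}$. Set $\theta_r=\min\{\theta_{r-1}/2,E_r\}$. If $E_r=0$, return $F$.
> 3. For each integer $j\ge0$ with $2^j\theta_r\le E_r$, run Algorithm 2 on $\mathbf y/\sqrt{2^j\theta_r}$ with $\kappa=240$ and $J=\lceil E_r/(2^j\theta_r)+K^{1/4}\rceil$. Then add all returned indices to $F$.
>
> Stop and return $F$ once $C_1K$ queries have been made, where $C_1$ is a sufficiently large constant.

Step 2 is the median-of-means estimator of Alon et al. (1999). For uniform signs $\mathbf a$, the variable $\langle\mathbf a,\mathbf y\rangle^2$ has mean $\|\mathbf y\|^2$ and variance at most $2\|\mathbf y\|^4$. The rescaling in Step 3 is applied to the answers, so all queries remain signed.

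**Theorem 3.** *Let $K$ be sufficiently large. Algorithm 3 makes $O(K)$ signed queries and learns $\mathbf z_F$ exactly. For every fixed $A\subseteq[N]$ with $|A|\le K$, with probability at least $0.9$,*

$$
\|\mathbf z_{A\setminus F}\|^2\le\frac{|A|}K\,\|\mathbf z_{A^c}\|^2.
$$

The proof is in Appendix C. A coordinate that is missed doubles in relative energy when the threshold halves, but it survives each attempt with probability at most $1/8$. Its expected contribution to the total cost is therefore constant.

## 5 Query Lower Bounds

We finally show that both terms in our upper bounds are necessary. The two arguments are standard in spirit, and we give proofs in Appendix D to cover our exact setting.

**Theorem 4.** *Let $n\ge10k/\epsilon^2$. Suppose an adaptive algorithm makes at most $m$ linear queries and satisfies (1) with probability at least $2/3$ for every $\mathbf x$. Its output need not be sparse.*

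1. *Even with real coefficients, $m=\Omega(k/\epsilon)$.*
2. *With integer coefficients in $[-Q,Q]$, $m=\Omega(k\log(n/k)/\log 2kQ)$.*

The first part follows the approach of Arias-Castro et al. (2013). The second is the usual counting bound for coin weighing. They have the following consequences.

- Since $k\log n/\log2kQ\le k+k\log(n/k)/\log2kQ$, Theorem 1 and Corollary 1 are optimal up to constant factors.
- Coefficients of size $\mathrm{poly}(k)$ give no asymptotic advantage over subsets.
- For constant $\epsilon$ and $k\le n^{1-\Omega(1)}$, adaptivity reduces the number of subset queries by a factor of $\Theta(\log2k)$.

## 6 Conclusions

We have determined the number of adaptive subset queries needed to compete with the best sparse approximation of an arbitrary vector. Up to constants, it is the cost of coin weighing plus $k/\epsilon$. The saving comes from letting all stages of the search share queries and delaying part of the decoding.

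Several questions remain. Our analysis assumes exact answers, and it would be useful to know how much measurement noise can be tolerated. The greedy steps of Algorithm 3 are sequential, and we do not know the fewest rounds of adaptivity compatible with the optimal query count. Lastly, a practical version would require much smaller constants.

## A Proofs for Section 2

*Proof of Theorem 1.* Step 2 makes $O(K)$ queries. Since $2k\le s<8k$, Step 3 makes $sL=O(k\log n/\log2k)$ queries. Step 4 makes at most $k$. All computations consist of sums, comparisons and Fourier transforms of polynomial size.

Write $\tau=\tau_k(\mathbf x)$ and $\gamma=K^{-6}$. Let $A_0$ be the set of the $k$ largest coordinates, with ties going to the smaller index. Let $A$ be the set of their buckets.

**Hashing.** Except with probability $k^2/N$, the elements of $A_0$ lie in distinct buckets and hence are leaders. Define:

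- $X_1$, the sum of $x_i^2$ over all $i\notin A_0$ hashed into $A$;
- $X_2$, the sum of $x_i^2x_{i'}^2$ over ordered pairs of distinct $i,i'\notin A_0$ that share a bucket.

By (2),

$$
R:=\sum_h\|\mathbf x_{U_h^\circ}\|^4\le X_1^2+X_2.
$$

We have $\mathbb EX_1\le k\tau^2/N$ and $\mathbb EX_2\le\tau^4/N$. Markov's inequality gives $R\le K^{-30}\tau^4$ with probability $1-O(1/K)$.

Fix such a hashing. Let $V_{h,d}$ consist of the elements of $U_h^\circ$ that agree with the leader of $U_h$ on $a_1,\dots,a_{d-1}$. Then

$$
\mathbb E\|\mathbf x_{V_{h,d}}\|^4\le\|\mathbf x_{U_h^\circ}\|^2\,\mathbb E\|\mathbf x_{V_{h,d}}\|^2=B^{1-d}\|\mathbf x_{U_h^\circ}\|^4.
$$

By (2), the sum of $Z_{a_d}(V_{h,d},u)^4$ over all $h,d,u$ has mean at most $6BR$. As $B\le K$, with probability $1-O(1/K)$,

$$
|Z_{a_d}(V_{h,d},u)|\le\gamma\tau\quad\text{for all }h,d,u. \tag{5}
$$

In particular, if $i$ is the leader of $U_h$, then $|z_h-\sigma_ix_i|\le\gamma\tau$.

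**Selecting buckets.** Since $\mathbb E\|\mathbf z_{A^c}\|^2\le\tau^2$, we have $\|\mathbf z_{A^c}\|^2\le100\tau^2$ with probability at least $0.99$. The choice of $T$ gives $\|\mathbf z_T\|\ge\|\mathbf z_{A\cap F}\|$. On the event of Theorem 3, it follows that

$$
\|\mathbf z_{A\setminus T}\|^2-\|\mathbf z_{T\setminus A}\|^2\le\|\mathbf z_{A\setminus F}\|^2\le100k\tau^2/K. \tag{6}
$$

**Locating leaders.** Call $h\in T$ *large* if $|z_h|>\tau/\sqrt K$. Because names are assigned in order of magnitude, the names of large buckets are closed under taking supersets among the names in use.

Suppose every large bucket has decoded the first $d-1$ digits of its leader. By (5), Lemma 1 applies to these buckets in round $d$ with $\eta=2\gamma\tau$ and $\zeta=0$, since $4Bs\gamma\le K^{-1/2}$. By induction, every large bucket decodes all $L$ digits of its leader. With probability at least $1-nB^{-L}\ge0.99$, no other coordinate shares all digits with the leader of its bucket. Then $I$ contains the leader of every large bucket.

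**The error.** Let $\bar x_h$ be the magnitude of the leader of $U_h$, or zero if $U_h$ is empty. A bucket in $T$ that is not large has $\bar x_h\le2\tau/\sqrt K$. Therefore

$$
\|\mathbf x_I\|^2\ge\sum_{h\in T}\bar x_h^2-4k\tau^2/K.
$$

By (6) and the bound on $\mathbf z_{A^c}$, each $h$ in the symmetric difference of $A$ and $T$ has $|z_h|\le15\tau$. Hence $|\bar x_h^2-z_h^2|\le31\gamma\tau^2$ for these at most $2k$ buckets. Combining the bounds,

$$
\|\mathbf x-\mathbf x_I\|^2-\tau^2=\sum_{h\in A}\bar x_h^2-\|\mathbf x_I\|^2\le\left(\frac{104k}K+62k\gamma\right)\tau^2\le\epsilon\tau^2.
$$

The total failure probability is at most $0.12+O(1/K)<1/3$. ∎

*Proof of Corollary 1.* We may take $Q$ to be an integer. For $Q\le2k$, use Theorem 1. Otherwise, replace Step 3 by the shrinking procedure of Indyk et al. (2011) with a capped alphabet. Set

$$
\Pi_1=1,\qquad B_d=\min\{Q,\lceil2\Pi_d^{1/8}\rceil\},\qquad\Pi_{d+1}=\Pi_dB_d,
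$$

and stop once $\Pi_d\ge100n$. In round $d$, draw a uniform map $a_d:[n]\to[B_d]$. For each $h\in T$, query $y_1=Z(S_h)$ and $y_2=\sum_{i\in S_h}a_d(i)\sigma_ix_i$. Decode the digit $a$ minimizing $|y_2-ay_1|$.

Until the cap is reached, $\log\Pi_d$ grows by a factor of at least $9/8$ per round. The number of rounds is therefore $O(\log\log Q+\log n/\log Q)$. This is $O(\log n/\log Q)$ by the assumption on $Q$.

Let $e_1$ and $e_2$ be the sums defining $y_1$ and $y_2/B_d$, taken over $V_{h,d}$ instead of $S_h$. The fourth-moment calculation above gives

$$
\mathbb E\sum_{h,d}B_d^4(e_1^4+e_2^4)\le6R\sum_dB_d^4/\Pi_d=O(R).
$$

With probability $1-O(1/K)$, every such error is at most $\gamma\tau/B_d$. Consider a large bucket that has been decoded correctly so far, and let $a$ be its leader's digit. Then $|y_2-ay_1|\le2\gamma\tau$ and $|y_1|\ge|z_h|-2\gamma\tau>4\gamma\tau$, so $a$ is decoded. The rest of the proof is unchanged. ∎

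## B Proofs for Section 3

Fix $i_*$ with $1\le x_{i_*}^2\le2$. Throughout this section we condition on the index $j_*$ of its bucket. We use two notions, whose failure probabilities are bounded in Section B.1.

- Job $j$ is *$\ell$-regular* if every level-$\ell$ cell $S\subseteq U_j$ satisfies $\|\mathbf x_{S^\circ}\|\le B_\ell^{-28}$ and $|Z_{a_{\ell,d}}(S^\circ,u)|\le B_\ell^{-28}$ for all $d,u$.
- A level-$\ell$ window of length $s$ is *quiet* in a batch if, on that window, all Fourier coefficients of $\xi(t)=\rho_\ell(t)\sum_{\ell'<\ell}\rho_{\ell'}(t)f_{\ell'}(t)$ have magnitude at most $B_\ell^2/\sqrt s$.

By (4), the cleaned answers satisfy

$$
|y_\ell(t)-f_\ell(t)-\xi(t)|\le\sum_{\ell'>\ell}|f_{\ell'}(t)-\tilde f_{\ell'}(t)|. \tag{7}
$$

*Proof of Theorem 2.* There are fewer than $2^{H+2}$ ticks, each with $D+1$ batches of $w$ queries. These use at most $4(D+1)M$ queries. A job that fails to pass holds the empty set thereafter, so each job makes at most two separate queries. At most $M$ indices are returned, and $M=O_\kappa(J)$.

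A *value group* consists of the jobs of one cohort in one value window at one level $\ell$. It is *good* if all its jobs are $\ell$-regular and satisfy $|v_{j,\ell}-Z(S_{j,\ell})|\le2B_\ell^{-11}$. In a good value group, if $S_{j,\ell}$ has leader $i$, then

$$
|v_{j,\ell}-\sigma_ix_i|\le3B_\ell^{-11}. \tag{8}
$$

A *digit group* is defined likewise from a digit window. It is *good* if the value group containing it is good and each of its passing jobs decodes all $D$ digits of its leader.

Let $p_\ell$ and $q_\ell$ be the largest probabilities that a level-$\ell$ value group and digit group, respectively, are not good. Which groups share queries is fixed by the schedule, so we may take union bounds over them.

**Value groups.** Consider a level-$\ell$ value group whose jobs are $\ell$-regular and whose window is quiet. For each $\ell'>\ell$, at most one level-$\ell'$ value group $\Gamma'$ covers its window in the same batch. Suppose each such $\Gamma'$ is good. When $\ell'<H$, suppose also that the level-$(\ell'+1)$ value group containing the jobs of $\Gamma'$ is good.

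For $j\in\Gamma'$, the refined value $v^+_{j,\ell'}$ is exact unless $\ell'<H$ and $j$ passes level $\ell'+1$. In that case, (8) shows that the leader $i$ of $S_{j,\ell'+1}$ has $|x_i|\ge1/4$. Since $i\in S_{j,\ell'}$ and $j$ is $\ell'$-regular, $i$ is also the leader of $S_{j,\ell'}$. Thus

$$
|v^+_{j,\ell'}-Z(S_{j,\ell'})|\le3B_{\ell'+1}^{-11}+B_{\ell'}^{-28}\le2B_{\ell'}^{-28}.
$$

The group $\Gamma'$ has $B_{\ell'}^{26}/2$ jobs, so its signal is predicted to within $B_{\ell'}^{-2}$ at every position. The right side of (7) is therefore at most $\sum_{\ell'>\ell}B_{\ell'}^{-2}\le B_\ell^{-11}$.

Quietness bounds the Fourier coefficients of $\xi$ by $B_\ell^{-11}$. Since $\hat f_\ell(\alpha_j)=Z(S_{j,\ell})$, our group is good. We assumed the goodness of at most two groups at each higher level. Lemmas 2 and 3 below now give

$$
p_\ell\le\frac3{B_\ell}+2\sum_{\ell'>\ell}p_{\ell'}. \tag{9}
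$$

**Digit groups.** For a passing job with leader $i$ in a good value group, regularity and (8) give

$$
\big|Z_{a_{\ell,d}}(S_{j,\ell},u)-v_{j,\ell}\mathbb 1[a_{\ell,d}(i)\ge u]\big|\le B_\ell^{-10}\quad\text{for all }d,u. \tag{10}
$$

Consequently, a good level-$\ell'$ digit group predicts each of its signals to within $B_{\ell'}^8\cdot B_{\ell'}^{-10}=B_{\ell'}^{-2}$.

Now consider a level-$\ell$ digit group whose value group is good and whose window is quiet in all $D$ batches. Suppose the higher-level digit groups covering its window in the same tick are good. There is at most one at each level, and the right side of (7) is again at most $B_\ell^{-11}$.

By (10), Lemma 1 applies to all passing jobs with $s=B_\ell^8$, $\eta=B_\ell^{-10}$ and $\zeta=2B_\ell^{-2}$. Indeed, $2B_\ell(s\eta+\zeta)=6/B_\ell<1/2$. The group is therefore good, and

$$
q_\ell\le p_\ell+\frac{2D}{B_\ell}+\sum_{\ell'>\ell}q_{\ell'}. \tag{11}
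$$

**Summing over levels.** Put $\Sigma_\ell=\sum_{\ell'\ge\ell}(p_{\ell'}+q_{\ell'})$. Inequalities (9) and (11) imply $\Sigma_\ell\le(6+2D)/B_\ell+5\Sigma_{\ell+1}$. For sufficiently large $B_0$,

$$
\Sigma_0\le(6+2D)\sum_{\ell\ge0}\frac{5^\ell}{B_\ell}\le\frac1{16}.
$$

So with probability at least $15/16$, every digit group containing $j_*$ is good.

At most $J$ coordinates have magnitude at least one. Hence $i_*$ is the leader of its bucket except with probability $J/M$. On these events, (8) and induction on $\ell$ show that $j_*$ passes every level and retains $i_*$.

Finally, the maximality of $H$ gives $J<B_H^{1620}$. Another coordinate shares all level-$H$ digits of $i_*$ with probability at most $nB_H^{-D}\le1/B_0$. The three failure probabilities sum to at most $1/8$. ∎

### B.1 Auxiliary Results

**Lemma 2.** *Each job is $\ell$-regular with probability at least $1-B_\ell^{-27}$.*

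*Proof.* Let $R$ be the sum of $\|\mathbf x_{S^\circ}\|^4$ over the level-$\ell$ cells $S\subseteq U_j$. By (2), it is at most the sum of $x_i^2x_{i'}^2$ over ordered pairs of distinct coordinates sharing such a cell.

Put $\omega=J/M\le B_0^{-150}$. The corresponding sum over all pairs in $U_j$ has mean at most $\omega^2+4\omega\le5B_0^{-150}$, where $4\omega$ accounts for pairs containing $i_*$. For $\ell\ge1$, a pair must also agree on its digits of level $\ell-1$. This has probability $B_{\ell-1}^{-D}\le B_\ell^{-150}$. In all cases, $\mathbb ER\le5B_\ell^{-150}$.

Cells and leaders do not depend on the signs. By (2), the fourth powers of all quantities in the definition of regularity have expected sum at most $(1+3DB_\ell)\mathbb ER$. Markov's inequality at the threshold $B_\ell^{-112}$ bounds the failure probability by $20DB_\ell^{-37}\le B_\ell^{-27}$. ∎

**Lemma 3.** *In any given batch, any given level-$\ell$ window is quiet with probability at least $1-2/B_\ell$.*

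*Proof.* For $\ell=0$ we have $\xi=0$, so let $\ell\ge1$. Let $G_{j,\ell'}$ be the maximum of $|Z_{a_{\ell',d}}(S,u)|$ over all $d,u$ and all level-$\ell'$ cells $S\subseteq U_j$, or zero if $U_j$ is empty. Bounding the maximum of the squares by their sum,

$$
\mathbb EG_{j,\ell'}^2\le DB_{\ell'}\,\mathbb E\|\mathbf x_{U_j}\|^2\le3DB_{\ell'}\le B_{\ell'}^2.
$$

Whatever the earlier decoding outcomes, $|f_{\ell'}(t)|$ is bounded by a sum of at most $B_{\ell'}^{26}$ of these variables. Their indices are fixed by the schedule. Minkowski's inequality gives

$$
\big(\mathbb E\,\xi(t)^2\big)^{1/2}\le\sum_{\ell'<\ell}B_{\ell'}^{27}\le B_\ell^{1/2}.
$$

By Markov's inequality, the sum of $\xi(t)^2$ over the window is at most $sB_\ell^2$, except with probability $1/B_\ell$.

The signs $\rho_\ell(t)$ are independent of the lower-level signals and signs in this batch. Conditioning on the latter, Hoeffding's inequality gives

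$$
\mathbb P\big(|\hat\xi(\alpha)|>B_\ell^2/\sqrt s\big)\le2e^{-B_\ell^2/2}.
$$

A union bound over the $s\le B_\ell^{26}$ coefficients completes the proof. ∎

## C Proofs for Section 4

*Proof of Theorem 3.* Let $\tau=\|\mathbf z_{A^c}\|$. If this is zero, replace it by a positive number smaller than every nonzero $|z_i|$. The bound we prove then forces $\mathbf z_{A\setminus F}=0$.

We analyze an idealized run that has no budget and replaces any failed estimate $E_r$ by $\|\mathbf y\|^2$. Put $\theta_*=\tau^2/(100K)$, and let $r_*$ be the first iteration with $\theta_r\le\theta_*$. Let $\mathbf y^{(r)}$ be the residual after iteration $r$.

**Accuracy.** Call iteration $r$ an *attempt* on a nonzero coordinate $i$ if $i\notin F$ at Step 2 and $\theta_r\le z_i^2$. In an attempt, $E_r\ge z_i^2$, so one of the runs in Step 3 has $1\le z_i^2/(2^j\theta_r)\le2$. By Theorem 2, $i$ survives $q$ attempts with probability at most $8^{-q}$. The inequality $E_r\ge z_i^2$ also shows, by induction, that the $q$-th attempt has $\theta_r\ge2^{-q}z_i^2$.

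Suppose $z_i^2>\theta_*$ and $i$ survives iteration $r_*$. Then it has survived at least $\log(z_i^2/\theta_*)$ attempts, which has probability at most $(\theta_*/z_i^2)^3$. Therefore $\mathbb E\|\mathbf y^{(r_*)}_A\|^2\le|A|\theta_*$. By Markov's inequality, the desired error bound holds after iteration $r_*$ with probability at least $0.99$.

**Cost.** Iteration $r$ costs $O(E_r/\theta_r+K^{1/3})$ queries, where $0/0$ is read as zero. Here we used $K^{1/4}\log u=O(u+K^{1/4}\log K)$ for $u\ge1$. Moreover, $E_r/\theta_r\le1+4\|\mathbf y^{(r-1)}\|^2/\theta_{r-1}$. The first $r_*$ iterations thus cost

$$
O(W+r_*K^{1/3}),\qquad\text{where}\quad W=\sum_{1\le r<r_*}\frac{\|\mathbf y^{(r)}\|^2}{\theta_r}. \tag{12}
$$

Consider the contribution of coordinate $i$ to $W$.

- Iterations with $\theta_r>z_i^2$ contribute at most $2\min\{1,z_i^2/\theta_*\}$, since the thresholds at least halve and exceed $\theta_*$.
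- Attempts contribute at most $\sum_{q\ge1}2^q8^{-q}\le1$ in expectation, and only if $z_i^2>\theta_*$.

Hence $\mathbb EW\le3(|A|+\tau^2/\theta_*)\le303K$. With probability at least $0.99$ we have $W\le30300K$, which we now assume.

**Number of iterations.** Put $\mu=K^{-2/5}$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all off-diagonal entries of $K^{-1}\Phi^\top\Phi$ have magnitude at most $\mu$. On this event, for every residual $\mathbf y$, a greedy step selects a coordinate of magnitude at least $\|\mathbf y\|_\infty-2\mu\|\mathbf y\|_1$.

Only $O(\log K)$ iterations $r\le r_*$ have $\theta_r\le2N^3\tau^2$. Consider any other iteration with $2\le r\le r_*$. Every residual during its Step 1 satisfies

$$
\|\mathbf y\|_\infty^2\ge\frac{E_r}{2N}\ge\frac{\theta_r}{2N}>N^2\tau^2.
$$

Any coordinate of magnitude exceeding $\tau$ belongs to $A$. There are two cases.

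- Every greedy step selects a coordinate of magnitude at least $\|\mathbf y\|_\infty/2$. Then at least $K^{1/3}$ elements of $A$ are removed. This occurs in at most $K^{2/3}$ iterations.
- Some residual has $\|\mathbf y\|_1>\|\mathbf y\|_\infty/(4\mu)$. Then at least $1/(4\mu)-1$ of its coordinates have magnitude at least $\|\mathbf y\|_\infty/N$. They lie in $A$ and satisfy $\theta_r/(2N^3)\le z_i^2\le W\theta_{r-1}$. A fixed $i$ satisfies these inequalities for only $O(\log K)$ values of $r$. This case therefore occurs in $O(\mu K\log K)=O(K^{2/3})$ iterations.

Thus $r_*=O(K^{2/3})$, and (12) is $O(K)$. For large $C_1$, these iterations fit within the budget. The probability that any of the first $K$ norm estimates fails is at most $1/K$. Otherwise the actual run agrees with the idealized one through iteration $r_*$, and later iterations only enlarge $F$. The total failure probability is at most $0.03+1/K\le0.1$. ∎

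## D Proofs for Section 5

*Proof of Theorem 4.* In each part we choose a distribution over inputs. We then fix the learner's coins so that it succeeds with probability at least $2/3$ under that distribution.

**Part 1.** We may assume $m\le k/\epsilon$. Put $N=\lfloor n/k\rfloor$, so that $N\ge10$ and $\epsilon kN\ge k/\epsilon$. We work on $k$ blocks of $N$ coordinates and set any remaining coordinates to zero.

Let $\mathbf x=\boldsymbol\mu+\mathbf g$, where $\mathbf g$ is standard Gaussian. Independently in each block, $\boldsymbol\mu$ vanishes with probability $0.1$. Otherwise it has a single entry $\lambda=\sqrt{1200\epsilon N}$ at a uniform position. By Gram–Schmidt, we may take the queries $\mathbf a_1,\dots,\mathbf a_m$ to be orthonormal. Given $\boldsymbol\mu$, the variables $\langle\mathbf a_t,\mathbf g\rangle$ are then independent standard Gaussians.

Let $\mathbf u=\boldsymbol\mu-\hat{\mathbf x}$ and $\zeta=\langle\mathbf g,\mathbf u\rangle/\|\mathbf u\|$, with $\zeta=0$ if $\mathbf u=0$. Given $\boldsymbol\mu$ and the answers, $\mathbf u$ is fixed and $\mathbf g$ remains standard Gaussian on the orthogonal complement of the queries. Hence $\mathbb E\zeta^2\le m+1$.

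Since $\tau_k(\mathbf x)\le\|\mathbf g\|$, success implies $\|\mathbf u\|^2\le\epsilon\|\mathbf g\|^2+2|\zeta|\|\mathbf u\|$. It follows that

$$
\|\mathbf u\|^2\le2\epsilon\|\mathbf g\|^2+4\zeta^2.
$$

The right side has mean at most $10\epsilon kN$. So $\|\mathbf u\|^2\le60\epsilon kN$ with probability at least $2/3-1/6=1/2$.

In each block, guess the position of the largest entry of $\hat{\mathbf x}$. A missed spike contributes at least $\lambda^2/2$ to $\|\mathbf u\|^2$, so on the preceding event at most $k/10$ spikes are missed. The expected number of empty blocks is $k/10$. The expected number of spikes found is therefore at least $0.3k$.

For the opposite bound, fix a block $j$. Let $\mathbb P_0$ be the law of the answers when this block is empty, and $\mathbb P_i$ their law when its spike is at $i$. Conditioning on the other blocks and using the chain rule and convexity,

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{\lambda^2}2\,\mathbb E_0\sum_ta_{t,i}^2,
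$$

where the divergence is in nats. Let $e_j$ be the sum of $\mathbb E_0\sum_ta_{t,i}^2$ over all $i$ in block $j$. By Pinsker's and Jensen's inequalities, a spike in this block is found with probability at most $1/N+\sqrt{300\epsilon e_j}$.

Each block is empty with probability $0.1$, and the queries have unit norm, so $\sum_je_j\le10m$. Averaging over blocks yields

$$
0.3\le0.1+\sqrt{3000\,\epsilon m/k}.
$$

Hence $m=\Omega(k/\epsilon)$.

**Part 2.** Let $\mathbf x$ be the indicator of a uniform $k$-element set. Its tail is zero, so success requires exact recovery. Each answer takes at most $2kQ+1$ values. Therefore

$$
(2kQ+1)^m\ge\frac23\binom nk\ge\frac23\left(\frac nk\right)^k,
$$

and taking logarithms gives the claim. ∎
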